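\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\ty}{\tilde y}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{claim}{Equivalence claim}

\title{When Is an Overparameterized Ensemble an Infinite-Width Model?\\
A Short Disproof and Three Repairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With Gaussian features, the average of infinitely many minimum-norm random feature (RF) regressors is the ridgeless kernel regressor. The main theorem of Dern, Cunningham and Pleiss (2025) asserts the same identity under only a tail condition and a rank condition. That theorem is false, so it has no proof at its stated strength. A calculation with four equally likely outcomes refutes it. We also give counterexamples for every sample size and every overparameterized width, and for softplus features with Gaussian weights. We then give short, self-contained proofs of three corrected statements. The identity is exact under a conditional mean condition, which for one training point is also necessary for it to hold at all large widths. Under the original hypotheses and one inverse moment, it holds at width $D$ up to $O(\log D/D)$. With determinant weights in place of uniform weights, it is exact for all square-integrable features; this last statement is a known fact about least squares, transferred to RF models.
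\end{abstract}

\section{Introduction}

A fixed training set can be interpolated by one very wide model, or by an average of many narrower ones. Experiments with neural networks find that the two behave much alike \citep{abe}. For random feature (RF) regressors with centered Gaussian process features, the agreement is exact: once the width reaches the number of training points, the mean of the minimum-norm interpolant is the ridgeless kernel regressor \citep[Cor.~3.2]{jacot}.

\citet{dcp}, henceforth DCP, state as their main result (their Theorem~3.2) that this identity extends to dependent, non-Gaussian features. Their argument combines a leave-one-out expansion with sub-exponential concentration. It is natural to look for a shorter argument, but the statement itself turns out to be incorrect. We therefore address two questions:
\begin{enumerate}
\item How does the equivalence fail, and does it fail for ordinary neural network features?
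\item Which versions of it are true, and how simply can they be proved?
\end{enumerate}
Both answers start from one observation. An RF prediction is a least squares fit in which the \emph{features} play the role of observations: the value of a feature at the test point is regressed on its values at the training points. The claimed equivalence says that this fit is unbiased even when the linear model is misspecified.

\subsection{Related Work}

\paragraph{Overparameterized random feature ensembles.}
The closest works are DCP and \citet{jacot}. The latter prove the Gaussian case by conditioning on the training features, and the sufficiency part of our Theorem~\ref{thm:exact} is their argument under a weaker hypothesis. We take our setting, the whitening, and the use of a rank-one inverse update from DCP, but we use none of their results. We are not aware of an earlier correction of their theorem. Related finite-width corrections to training and test errors, for a positive ridge, are derived by \citet{kim}.

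\paragraph{Bias of least squares.}
It is well known that least squares with an i.i.d.\ random design is generally biased. In one dimension this is the bias of a ratio estimator \citep{hartley}. Our smallest counterexample is example~(1.1) of \citet{dwh}, with two draws instead of one. The leading bias term in Theorem~\ref{thm:approx} is the usual second-order bias of misspecified least squares \citep[see, e.g.,][]{chang}, and \citet{niu} analyze the corresponding bias of subsampled least squares non-asymptotically.

\paragraph{Determinantal corrections.}
\citet[Thm.~2.10]{dwh} show that least squares becomes unbiased when the law of the sample is reweighted by its Gram determinant. \citet{dm} use such determinants as averaging weights. Theorem~\ref{thm:det} is this result in the language of RF models, and neither the statement nor the determinant method is ours. We include a full proof because it is short.

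\subsection{Contributions}

For Question~1, we disprove DCP's theorem and identify the invalid step in its proof (Sec.~\ref{sec:false}). One construction works for every number $N$ of training points and every width $D>N$, with a gap above $1/2$ for a unit label vector whenever $D\le 2N$ (Theorem~\ref{thm:all}). For softplus features, the identity fails at all large widths on every linearly independent training set with a nonzero label vector (Theorem~\ref{thm:softplus}).

For Question~2, we prove three repairs. They respectively strengthen the hypothesis (Theorem~\ref{thm:exact}), allow an error term (Theorem~\ref{thm:approx}), and change the averaging weights (Theorem~\ref{thm:det}). None is the original statement, and the counterexamples show that some change is unavoidable. No proof uses a concentration inequality for sums.

\section{Setup}

Fix inputs $x_1,\dots,x_N\in\gX$, labels $y\in\R^N$, and a test point $x^*$. A random feature is a function $\phi(\omega,\cdot)$ with $\omega\sim\pi$. Throughout, each $\phi(\cdot,x)$ is square integrable, $k(x,x')=\E[\phi(\omega,x)\phi(\omega,x')]$, and $K=[k(x_i,x_j)]_{ij}$ is invertible.

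\paragraph{Notation.}
Write $a=[\phi(\omega,x_i)]_i\in\R^N$ and $b=\phi(\omega,x^*)$, so that $K=\E[aa^\top]$. Put $k_*=\E[ba]$ and let $K=R^\top R$ be the Cholesky factorization. Define
\[
w=R^{-\top}a,\qquad \varepsilon=b-k_*^\top K^{-1}a,\qquad z=\varepsilon w,\qquad \ty=R^{-\top}y .
\]
Then $\E[ww^\top]=I$ and $\E z=0$. In DCP's notation, the residual $\varepsilon$ is $r_\perp$ times an entry of $w_\perp$, where $r_\perp^2=\E\varepsilon^2$. A subscript $j$ denotes evaluation at the $j$-th of the i.i.d.\ draws $\omega_1,\omega_2,\dots$, and $G_m=\sum_{j\le m}w_jw_j^\top$. Norms are Euclidean or operator norms.

\paragraph{Ridgeless regressors and ensembles.}
For $\gW=(\omega_1,\dots,\omega_D)$, let $\Phi=[a_1\cdots a_D]$ and $\beta=(b_1,\dots,b_D)^\top$. The minimum-norm interpolant (for $\Phi$ of rank $N$) and the infinite-width model predict
\[
h_\gW(x^*)=\beta^\top\Phi^\top(\Phi\Phi^\top)^{-1}y=\sum_{j=1}^D b_jw_j^\top G_D^{-1}\ty,
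\qquad
h_\infty(x^*)=k_*^\top K^{-1}y .
\]
Substituting $b_j=k_*^\top K^{-1}a_j+\varepsilon_j$ gives
\begin{equation}\label{eq:split}
h_\gW(x^*)-h_\infty(x^*)=\sum_{j=1}^D z_j^\top G_D^{-1}\ty .
\end{equation}
An ensemble averages $M$ independent copies of $h_\gW$. If $h_\gW(x^*)$ is integrable, this average converges almost surely, as $M\to\infty$, to the \emph{infinite ensemble} $\bar h_D(x^*)=\E\,h_\gW(x^*)$.

\paragraph{Assumptions.}
The hypothesis of DCP's main theorem is the following.

\begin{assumption}[Tails and rank]\label{ass:dcp}
(i) The vector $z$ is sub-exponential: $\E e^{\|z\|/\nu}\le2$ for some $\nu>0$.
(ii) $G_m$ is almost surely positive definite for every $m\ge N$.
\end{assumption}

Some of our results need an inverse moment. For their analysis of small ridge penalties, DCP assume it for every $n>N$. One value of $n$ is enough for us.

\begin{assumption}[One inverse moment]\label{ass:inv}
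For some $n\ge N$, $G_n$ is almost surely invertible and $\mu:=\E\|G_n^{-1}\|<\infty$.
\end{assumption}

\section{Main results}

\subsection{Infinite Ensembles Can Differ from Infinite-Width Single Models}\label{sec:false}

The statement at issue is the following.

\begin{claim}[DCP, Theorem 3.2]
Under Assumption~\ref{ass:dcp}, $\bar h_D(x^*)=h_\infty(x^*)$ for every $D>N$.
\end{claim}

\paragraph{A disproof by hand.}
Take $N=1$, $D=2$ and $y=1$. Let $a$ be uniform on $\{1,2\}$ and let $b=1$. All variables are bounded and $a\ne0$, so Assumption~\ref{ass:dcp} holds, as does Assumption~\ref{ass:inv}. Since $h_\gW(x^*)=(a_1+a_2)/(a_1^2+a_2^2)$,
\begin{equation}\label{eq:hand}
\bar h_2(x^*)=\frac14\Bigl(1+\frac35+\frac35+\frac12\Bigr)=\frac{27}{40},
\qquad\text{whereas}\qquad
h_\infty(x^*)=\frac{\E a}{\E a^2}=\frac{24}{40}.
\end{equation}

\paragraph{The invalid step.}
DCP derive the claim from their Lemma~3.1. Its proof (their Appx.~C.1) uses, for a positive definite $B$ and a unit vector $v$, the comparison
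\[
\mathbb P\Bigl[\Bigl|\frac1M\sum_{j=1}^M\frac{v^\top z_j}{1+w_j^\top Bw_j}\Bigr|>t\Bigr]
\le
\mathbb P\Bigl[\Bigl|\frac1M\sum_{j=1}^M v^\top z_j\Bigr|>t\Bigr].
\]
Shrinking each term of a sum can destroy cancellation, so this need not hold. In the example above, $z$ takes two opposite values, and the negative one comes with the larger $w^2$. Hence $\E[z/(1+Bw^2)]>0$. For small $t>0$, the left side tends to $1$ as $M\to\infty$, while the right side tends to $0$.

\paragraph{Larger problems.}
The failure persists at every size, and the gap need not shrink when $N$ and $D$ grow together.

\begin{theorem}[Failure at every size]\label{thm:all}
For every $N\ge1$ there are features satisfying Assumption~\ref{ass:dcp}, with $K=4I$ and $\|y\|=1$, such that for every $D>N$ the prediction $h_\gW(x^*)$ is integrable and
\[
\bar h_D(x^*)>h_\infty(x^*)=\frac7{32},
\qquad
\bar h_D(x^*)\ge1-\frac{D}{8N}.
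\]
In particular, the gap exceeds $1/2$ whenever $N<D\le2N$.
\end{theorem}

(Proof in Appx.~\ref{app:all}.) The example mixes features of two scales. The kernel gives a large feature influence in proportion to its squared size. Within a finite model, its influence is its leverage, which cannot exceed one. The same cap on influence separates the two predictors for a standard activation.

\begin{theorem}[Failure for softplus features]\label{thm:softplus}
Let $\gX=\R^p$, $\omega\sim\mathcal N(0,I_p)$ and $\phi(\omega,x)=\sigma(\omega^\top x)$, where $\sigma(t)=\log(1+e^t)$. Let the training inputs be nonzero and pairwise non-parallel, and let $y\neq0$.
\begin{enumerate}
\item $K$ is invertible, and Assumption~\ref{ass:dcp} holds at every test point.
\item Under Assumption~\ref{ass:inv}, for every $D>n$, the functions $\bar h_D$ and $h_\infty$ differ on a nonempty open subset of $\R^p$.
\item Assumption~\ref{ass:inv} holds with $n=1$ if $N=1$, and with $n=3N$ if the inputs are linearly independent.
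\end{enumerate}
\end{theorem}

(Proof in Appx.~\ref{app:softplus}.) Thus the claim cannot be rescued by discarding a Lebesgue-null set of test points.

\subsection{Exact Equivalence under a Conditional Mean Condition}

The relation $\E z=0$ does not make \eqref{eq:split} vanish in expectation, because $G_D$ depends on the same draws as the $z_j$. It is enough that $z$ remain centered given its own contribution to $G_D$:
\begin{equation}\label{eq:cond}
\E[\,z\mid ww^\top]=0 .
\end{equation}

\begin{theorem}[Exact equivalence]\label{thm:exact}
Suppose Assumption~\ref{ass:dcp}(ii) holds.
\begin{enumerate}
\item If \eqref{eq:cond} holds, then $\bar h_D(x^*)=h_\infty(x^*)$ for every $D\ge N$ at which $h_\gW(x^*)$ is integrable.
\item Let $N=1$ and $y\ne0$, and suppose Assumption~\ref{ass:inv} holds. If $\bar h_D(x^*)=h_\infty(x^*)$ for all sufficiently large $D$, then \eqref{eq:cond} holds.
\end{enumerate}
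\end{theorem}

(Proof in Appx.~\ref{app:exact}.) The first part is a single conditioning step and does not use sub-exponential tails. Condition \eqref{eq:cond} holds whenever $\E[b\mid a]$ is linear in $a$. This covers centered Gaussian features, and whitened features with independent centered entries. We do not assert the converse for $N>1$.

\subsection{Approximate Equivalence for General Features}

Assumption~\ref{ass:dcp} alone does not even ensure that the infinite ensemble exists. Take $N=1$, $b=y=1$ and $a=e^{-1/\omega}$, with $\omega$ uniform on $(0,1)$. These features are bounded and nonzero. However, $h_\gW(x^*)\ge1/\max_ja_j$, so
\[
\E\,h_\gW(x^*)\ge\int_0^1e^{1/u}Du^{D-1}\,du=\infty .
\]
At every width, the ensemble average therefore tends to $+\infty$ almost surely. Assumption~\ref{ass:inv} excludes this behavior and yields an exact formula for the gap.

\begin{lemma}[The gap]\label{lem:gap}
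Suppose Assumption~\ref{ass:inv} holds and $D>n$. Let $A=G_{D-1}$, let $(w,z)$ come from an independent draw, and put $q=w^\top A^{-1}w$. Then $h_\gW(x^*)$ is integrable and
\[
\bar h_D(x^*)-h_\infty(x^*)=-D\,\E\Bigl[\frac{q}{1+q}\,z^\top A^{-1}\Bigr]\ty .
\]
\end{lemma}

Both $q$ and $A^{-1}$ are typically of order $1/D$, which leads to the following bound.

\begin{theorem}[Approximate equivalence]\label{thm:approx}
Suppose Assumptions~\ref{ass:dcp} and~\ref{ass:inv} hold, and put $\kappa=2n\mu$. For every $D>2n$,
\[
|\bar h_D(x^*)-h_\infty(x^*)|\le\nu\kappa\sqrt{y^\top K^{-1}y}\;\frac{\kappa N\log D+2}{D}.
\]
If also $\E[\|w\|^2\|z\|]<\infty$, then
\[
\lim_{D\to\infty}D\bigl(\bar h_D(x^*)-h_\infty(x^*)\bigr)=-\E\bigl[\|w\|^2z^\top\bigr]\ty .
\]
\end{theorem}

(Both proofs are in Appx.~\ref{app:approx}.) For the features in \eqref{eq:hand} the limit is $12/125$, so no general bound can decay faster than $1/D$. These statements concern a fixed training set. Theorem~\ref{thm:all} shows that the gap can stay bounded away from zero when $N$ grows with $D$.

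\subsection{Exact Equivalence for Determinant-Weighted Ensembles}

The original conclusion is recovered for all features if the members are weighted by their Gram determinants. Write $\Delta_\gW=\det(\Phi\Phi^\top)$, and read $\Delta_\gW h_\gW$ as zero when $\Delta_\gW=0$.

\begin{theorem}[After \citealp{dwh,dm}]\label{thm:det}
For every $D\ge N$ and independent $\gW_1,\gW_2,\dots\sim\pi^D$,
\[
\frac{\sum_{m=1}^M\Delta_{\gW_m}h_{\gW_m}(x^*)}{\sum_{m=1}^M\Delta_{\gW_m}}
\longrightarrow h_\infty(x^*)\qquad\text{almost surely as }M\to\infty .
\]
\end{theorem}

(Proof in Appx.~\ref{app:det}.) Neither Assumption~\ref{ass:dcp} nor Assumption~\ref{ass:inv} is needed. In particular, the theorem covers ReLU features, for which $\Phi$ can be rank deficient with positive probability.

\section{Conclusion}

For \emph{Question 1}, overparameterization alone does not make a uniformly weighted infinite ensemble equal to the infinite-width model. The identity fails for bounded features, for softplus features, and at every problem size. Two of DCP's deductions must change accordingly. The mean squared distance from $h_\gW(x^*)$ to $h_\infty(x^*)$ equals the ensemble variance \emph{plus} the squared gap. Also, their bound $C\lambda$ on the gap at ridge $\lambda$ fails at $\lambda=0$.

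For \emph{Question 2}, the equivalence is exact under \eqref{eq:cond} or with determinant weights, and it holds approximately for wide members under one inverse moment. The last result supports DCP's qualitative conclusion when the width is large for the given training set. We have not characterized exact equivalence under uniform weights for $N>1$.

\section*{Impact Statement}

This work corrects a mathematical statement about ensembles. Guarantees that rely on the exact equivalence for non-Gaussian features should be rechecked.

\appendix

\bigskip
\noindent The appendix has two parts:
\begin{enumerate}
\item Appx.~\ref{app:neg} proves the counterexample theorems of Sec.~\ref{sec:false}.
\item Appx.~\ref{app:pos} proves the three corrected statements.
\end{enumerate}
Both parts use the Sherman--Morrison identity: for positive definite $A$ and any vector $u$,
\begin{equation}\label{eq:sm}
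(A+uu^\top)^{-1}u=\frac{A^{-1}u}{1+u^\top A^{-1}u}.
\end{equation}
It is verified by multiplying by $A+uu^\top$, and it implies $u^\top(A+uu^\top)^{-1}u\le1$.

\section{Proofs for the Counterexamples}\label{app:neg}

\subsection{Failure at Every Size}\label{app:all}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\omega=(\rho,g)$, where $g\sim\mathcal N(0,I_N)$ and, independently, $\rho=1$ with probability $7/8$ and $\rho=5$ otherwise. With $e_1$ the first coordinate vector, define the features on $\gX=\{x_1,\dots,x_N,x^*\}$ and the labels by
\[
a=\rho g,\qquad b=e_1^\top g\,\mathbf 1\{\rho=1\},\qquad y=e_1 .
\]
Then $K=4I$, $k_*=\frac78e_1$ and $h_\infty(x^*)=\frac7{32}$.

\medskip\noindent\emph{First step: the hypotheses.}
The vector $a$ has a density, which gives the rank condition. We have $w=\rho g/2$ and $|\varepsilon|\le\frac{35}{32}|e_1^\top g|$. Hence $|v^\top z|\le3|e_1^\top g|\,|v^\top g|$ for every unit vector $v$. So $z$ is sub-exponential, and its one-dimensional marginals have constants independent of $N$.

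Put $S=\Phi\Phi^\top$. By Cauchy--Schwarz, $|h_\gW(x^*)|\le\|\beta\|\,[S^{-1}]_{11}^{1/2}$. Moreover $S\succeq\sum_jg_jg_j^\top$. The $(1,1)$ entry of the inverse of the latter matrix is the inverse squared distance from the first row of $[g_1\cdots g_D]$ to the span of the other rows. It is therefore distributed as $1/\chi^2_{D-N+1}$. Since $D-N+1\ge2$, we get $[S^{-1}]_{11}^{1/2}\in L^{3/2}$. As $\|\beta\|\in L^3$, H\"older's inequality shows that $h_\gW(x^*)$ is integrable.

\medskip\noindent\emph{Second step: counting leverage.}
The leverages $\ell_j=a_j^\top S^{-1}a_j$ lie in $[0,1]$ and sum to $N$. The prediction $h_\gW(x^*)$ is the $(1,1)$ entry of $\sum_{j:\rho_j=1}a_ja_j^\top S^{-1}$. By symmetry of the coordinates, all diagonal entries of this matrix have the same law. Taking the trace and writing $H=\bar h_D(x^*)$, we obtain
\[
H=\frac DN\,\E[\ell_D\mathbf 1\{\rho_D=1\}],
\qquad
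1-H=\frac DN\,\E[\ell_D\mathbf 1\{\rho_D=5\}]\le\frac D{8N}.
\]
By \eqref{eq:sm}, $\ell_D=\rho_D^2Q/(1+\rho_D^2Q)$, where $Q=g_D^\top(\sum_{j<D}a_ja_j^\top)^{-1}g_D$ is almost surely positive and independent of $\rho_D$. Therefore
\[
1-H=\frac{25D}{8N}\,\E\frac{Q}{1+25Q}<\frac{25D}{8N}\,\E\frac{Q}{1+Q}=\frac{25}{7}H,
\]
that is, $H>7/32$. For $D\le2N$, the gap is at least $3/4-7/32=17/32$.
\end{proof}

\subsection{Failure for Softplus Features}\label{app:softplus}

We write both predictors as integrals of features against a coefficient function. This function is bounded for the ensemble and unbounded for the kernel regressor.

\begin{proof}[Proof of Theorem~\ref{thm:softplus}]
\emph{First step: unbounded coefficients.}
For $\alpha\in\R^N\setminus\{0\}$, let $f_\alpha(\omega)=\sum_i\alpha_i\sigma(\omega^\top x_i)$. We claim that $f_\alpha(\omega)+f_\alpha(-\omega)$ is unbounded. Suppose not. Since $\sigma(t)+\sigma(-t)-|t|$ is bounded, the positively homogeneous function $\sum_i\alpha_i|\omega^\top x_i|$ is then bounded, and hence zero. But if $\alpha_i\ne0$, this function is not differentiable at a point of the hyperplane $x_i^\perp$ lying on none of the other hyperplanes $x_l^\perp$. Such a point exists because the hyperplanes are distinct. This proves the claim.

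In particular, $f_\alpha=\alpha^\top a$ is a nonzero real-analytic function, so its zero set is null. Thus $K$ is positive definite. Also, each new column of $\Phi$ almost surely avoids any given hyperplane, which gives the rank condition by induction. Finally, $w$ and $\varepsilon$ grow at most linearly in $\|\omega\|$, so $z$ is sub-exponential. This proves part~1.

\medskip\noindent\emph{Second step: bounded coefficients.}
Let $D>n$ and $A=G_{D-1}\succeq G_n$. By Cauchy--Schwarz and \eqref{eq:sm}, every vector $u$ satisfies
\[
|u^\top(A+uu^\top)^{-1}\ty|\le\bigl(\ty^\top(A+uu^\top)^{-1}\ty\bigr)^{1/2}\le\|A^{-1}\|^{1/2}\|\ty\| .
\]
The right side is integrable and does not depend on $u$. Hence each summand of $h_\gW(x)$ is integrable, and
\[
f(\omega)=D\,\E_A\bigl[w(\omega)^\top(A+w(\omega)w(\omega)^\top)^{-1}\ty\bigr]
\]
is bounded. Exchangeability and Fubini's theorem give $\bar h_D(x)=\E[\sigma(\omega^\top x)f(\omega)]$. By definition, $h_\infty(x)=\E[\sigma(\omega^\top x)f_\alpha(\omega)]$ with $\alpha=K^{-1}y\ne0$. Both are continuous in $x$, so it suffices to show that they are not identical.

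\medskip\noindent\emph{Third step: comparing coefficients.}
Suppose they are identical, and put $\delta=f-f_\alpha\in L^2(\pi)$. Then $\E[\sigma(t\omega^\top x)\delta(\omega)]=0$ for all $t$ and $x$. Each derivative of $\sigma$ of positive order is bounded, so we may differentiate under the expectation at $t=0$:
\[
\sigma^{(2m)}(0)\,\E[(\omega^\top x)^{2m}\delta(\omega)]=0\qquad(m\ge0).
\]
Here $\sigma^{(2m)}(0)\ne0$, because $\sigma(0)=\log2$, $\sigma'(t)=\frac12+\frac12\tanh\frac t2$, and all odd Taylor coefficients of $\tanh$ are nonzero. Thus $\delta(\omega)+\delta(-\omega)$ is orthogonal to all even powers of linear forms. By symmetry it is also orthogonal to the odd powers. These powers span the polynomials, which are dense in Gaussian $L^2$. Hence
\[
f_\alpha(\omega)+f_\alpha(-\omega)=f(\omega)+f(-\omega)\quad\text{almost everywhere.}
\]
The left side is continuous and unbounded, while the right side is bounded. This contradiction proves part~2.

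\medskip\noindent\emph{Fourth step: the inverse moment.}
Whitening does not affect finiteness of the moment. For $N=1$, the bound $1/\sigma(t)\le1+e^{-t}$ gives $\E a^{-2}<\infty$.

For linearly independent inputs, the density of $(\omega^\top x_i)_i$ is at most a constant times that of $\mathcal N(0,s^2I_N)$ for some $s>0$. To bound a nonnegative expectation, we may therefore take the entries of $\Phi$ to be i.i.d.\ copies of $\xi=\sigma(T)$ with $T\sim\mathcal N(0,s^2)$. The density of $\xi$ at $\sigma(t)$ is proportional to $e^{-t^2/(2s^2)}(1+e^{-t})$, which is bounded. Consequently $\sup_c\E|\xi-c|^{-3/4}<\infty$.

Let $U$ be an $N\times N$ matrix of such entries, and let $U'$ be its leading $(N-1)\times(N-1)$ block. Almost surely, $\det U=(U_{NN}-c)\det U'$, where $c$ depends only on the entries other than $U_{NN}$. Induction gives $\E|\det U|^{-3/4}<\infty$. Now $\|U^{-1}\|\le\|U\|^{N-1}/|\det U|$, and $\|U\|$ has all moments, so H\"older's inequality gives $\E\|U^{-1}\|^{2/3}<\infty$. For $\Phi=[U_1\ U_2\ U_3]$ with independent blocks,
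\[
\|(\Phi\Phi^\top)^{-1}\|\le\min_i\|U_i^{-1}\|^2\le\prod_{i=1}^3\|U_i^{-1}\|^{2/3},
\]
which is integrable. This proves part~3.
\end{proof}

\section{Proofs for the Corrected Equivalences}\label{app:pos}

\subsection{Exact Equivalence}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Part 1.}
Condition on $w_1w_1^\top,\dots,w_Dw_D^\top$. This fixes $G_D$, and each $z_j$ has conditional mean zero by \eqref{eq:cond} and independence. So \eqref{eq:split} gives
\[
\E\bigl[(h_\gW(x^*)-h_\infty(x^*))\,\mathbf 1\{\|G_D^{-1}\|\le t\}\bigr]=0
\]
for every $t$. Let $t\to\infty$ and apply dominated convergence.

\medskip\noindent\emph{Part 2.}
Put $F(t)=\E[ze^{-tw^2}]$ and $L(t)=\E e^{-tw^2}$. For $D>n$, the variable $|z_D|/G_D\le|z_D|/G_n$ is integrable. Using \eqref{eq:split}, the identity $1/G_D=\int_0^\infty e^{-tG_D}dt$, and Fubini's theorem, we obtain the absolutely convergent integral
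\[
\bar h_D(x^*)-h_\infty(x^*)=D\ty\int_0^\infty F(t)L(t)^{D-1}\,dt .
\]
If this vanishes for all $D>m$, where $m\ge n$, then $\int FL^mP(L)\,dt=0$ for every polynomial $P$. Since $w\ne0$ almost surely, $L$ is a homeomorphism from $[0,\infty]$ onto $[0,1]$, and $F$ is continuous on $[0,\infty]$. By the Weierstrass theorem, $F$ is a uniform limit of functions $P(L)$. Hence $\int F^2L^m\,dt=0$, so $F\equiv0$. But $F$ is the Laplace transform of the finite signed measure $V\mapsto\E[z\mathbf 1\{w^2\in V\}]$. That measure therefore vanishes, which is \eqref{eq:cond}.
\end{proof}

\subsection{Approximate Equivalence}\label{app:approx}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Since $z=\varepsilon w$, identity \eqref{eq:sm} shows that each summand in \eqref{eq:split} has the law of $z^\top A^{-1}\ty/(1+q)$. The numerator is integrable and has mean zero, because $z$ is centered and independent of $A\succeq G_n$. Now write $1/(1+q)=1-q/(1+q)$.
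\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
\emph{First step: inverse moments.}
Let $B=DA^{-1}$, $s\in\{1,2,3\}$ and $D>sn$. The sum $A$ contains $J=\lfloor(D-1)/n\rfloor\ge s$ independent copies of $G_n$. Call their least eigenvalues $\lambda_1,\dots,\lambda_J$. By the arithmetic--geometric mean inequality,
\[
\lambda_{\min}(A)\ge\sum_i\lambda_i\ge J\prod_i\lambda_i^{1/J}.
\]
Independence, Jensen's inequality and $D\le2Jn$ give
\begin{equation}\label{eq:mom}
\E\|B\|^s\le(D/J)^s\bigl(\E\lambda_1^{-s/J}\bigr)^J\le(D\mu/J)^s\le\kappa^s .
\end{equation}

\medskip\noindent\emph{Second step: the bound.}
For $t\ge0$, we have $\frac q{1+q}\|z\|\le tq+(\|z\|-t)_+$. Also $q\le\|B\|\|w\|^2/D$, $\E\|w\|^2=N$, and
\[
\E(\|z\|-t)_+\le\nu\,\E e^{(\|z\|-t)/\nu}\le2\nu e^{-t/\nu}.
\]
Since $B$ is independent of $(w,z)$, Lemma~\ref{lem:gap} and \eqref{eq:mom} yield
\[
|\bar h_D(x^*)-h_\infty(x^*)|\le\|\ty\|\Bigl(\frac{t\kappa^2N}{D}+2\kappa\nu e^{-t/\nu}\Bigr).
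\]
Take $t=\nu\log D$ and note that $\|\ty\|^2=y^\top K^{-1}y$.

\medskip\noindent\emph{Third step: the limit.}
Keep $(w,z)$ fixed as $D$ varies, and independent of the whole sequence $\omega_1,\omega_2,\dots$. By Lemma~\ref{lem:gap},
\[
D\bigl(\bar h_D(x^*)-h_\infty(x^*)\bigr)=-\E\Bigl[\frac{w^\top Bw}{1+w^\top Bw/D}\,z^\top B\ty\Bigr].
\]
The strong law gives $B\to I$ almost surely, so the integrand tends to $\|w\|^2z^\top\ty$. Its absolute value is at most $\|\ty\|\|w\|^2\|z\|\|B\|^2$. By \eqref{eq:mom} with $s=3$, we have $\|B\|^2\to1$ in $L^1$. By independence, the upper bounds converge in $L^1$ too. The integrands are therefore uniformly integrable, and we may pass to the limit.
\end{proof}

\subsection{Determinant-Weighted Ensembles}\label{app:det}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
For i.i.d.\ pairs $(u_j,v_j)$ of square-integrable vectors in $\R^N$,
\begin{equation}\label{eq:det}
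\E\det\Bigl(\sum_{j=1}^Du_jv_j^\top\Bigr)=c\,\det\E[u_1v_1^\top],\qquad c=\frac{D!}{(D-N)!}.
\end{equation}
To see this, expand the determinant by multilinearity, choosing one index $j$ for each column. A term with a repeated index has two parallel columns and vanishes. Each of the other $c$ terms has independent integrable columns, so it is integrable with expectation $\det\E[u_1v_1^\top]$.

Taking $u_j=v_j=a_j$ gives $\E\Delta_\gW=c\det K>0$. Next take $u_j=a_j+b_jy$ and $v_j=a_j$. For invertible $S$ we have $\det(S+uv^\top)=(1+v^\top S^{-1}u)\det S$, and therefore
\[
\det\bigl((\Phi+y\beta^\top)\Phi^\top\bigr)=\Delta_\gW\bigl(1+h_\gW(x^*)\bigr),
\qquad
\det(K+yk_*^\top)=\bigl(1+h_\infty(x^*)\bigr)\det K .
\]
The first equality also holds when $\Phi$ is rank deficient, since both sides are then zero. Subtracting the two instances of \eqref{eq:det} gives
\[
\E[\Delta_\gW h_\gW(x^*)]=h_\infty(x^*)\,\E\Delta_\gW .
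\]
The strong law of large numbers, applied to the numerator and the denominator, completes the proof.
\end{proof}

\end{document}
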